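# LOCATING A MAXIMUM AFTER A KIEFER-WOLFOWITZ EXPERIMENT: THE PRICE OF UNKNOWN SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

Running Head: Kiefer-Wolfowitz estimation

2020 AMS subject classification: Primary 62L20; Secondary 62L05, 62G20

Keywords and Phrases: stochastic approximation, sequential design, adaptive estimation, zeroth-order optimization

## Abstract

Kiefer and Wolfowitz (1952) showed how to seek the maximum of a regression function by sequential experimentation. For a strongly concave function on a cube of fixed dimension, with known Hölder smoothness $s>2$, the minimax mean squared error for the location of the maximum has order $n^{-(1-1/s)}$. We determine the optimal order when $s$ is unknown. Ordinary Kiefer-Wolfowitz runs, allocated among spans by a sequential rule and combined by extrapolation, achieve $(\log n/n)^{1-1/s}$ for every $s>2$. With normal errors, on any compact interval of such $s$, no sequential design improves this order outside a set of vanishing measure, even if $s$ is disclosed after the experiment. If the spans and the suitably bounded gains are fixed in advance and $s$ is never disclosed, the optimal factor over the interval is $\log^2 n$ in place of $\log n$. Finally, under a budget of order $n^\beta$ for the control cost, $1/2<\beta\le1$, the optimal sequential order is $n^{-\beta}+(\log n/n)^{1-1/s}$.

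## §1. Introduction

Suppose that real responses follow the model

$$Y_i=M(x_i)+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}$$

where the errors have conditional mean zero and each design point $x_i\in R^p$ may be chosen in the light of the earlier data. The object of the experiment is the point $\theta$ at which $M$ is largest. An estimator $\hat\theta$ is judged by $E|\hat\theta-\theta|^2$. When the responses are the output of a working process, the design is also judged by the control cost of Lai and Robbins (1979),

$$C_n=\sum_i|x_i-\theta|^2.$$

Kiefer and Wolfowitz (1952), and Blum (1954) for $p>1$, proposed observing at the $2p$ points $X_t\pm c_te_l$ around a center $X_t$, where $e_1,\ldots,e_p$ are the coordinate vectors. Let $D_t$ be the vector of difference quotients $(Y^+_{t,l}-Y^-_{t,l})/(2c_t)$. With a projection $\Pi$ added for stability, their recursion is

$$X_{t+1}=\Pi(X_t+a_tD_t). \tag{1.2}$$

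We call $c_t$ the span and $a_t$ the gain. A wide span biases $D_t$, and a narrow span makes it noisy.

Fabian (1967) reduced the bias for smooth $M$ by using higher order differences. Chen (1988) and Polyak and Tsybakov (1990) identified $n^{-(1-1/s)}$ as the optimal order of squared error at smoothness $s$. Later work includes the two-stage designs of Belitser, Ghosal and van Zanten (2012) and the randomized algorithms of Bach and Perchet (2016) and Akhavan, Pontil and Tsybakov (2020); see also Paquier et al. (2026) for recent minimax theory of sequential minimization. The optimal order is obtained with spans near $n^{-1/(2s)}$, so the experimenter must know $s$ before sampling.

Frees and Ruppert (1986) argued that stochastic approximation should be treated as a way of generating a design, with the estimator chosen separately. For the root of a regression function they showed that a least-squares fit is efficient after a Robbins-Monro experiment, even when the gain is not optimally tuned. They asked how a process should be designed once the estimator may be any function of the data, and they named the maximum as the next problem. For the maximum, the critical tuning constant is the span. Their viewpoint thus raises two questions. How much does ignorance of $s$ cost? Is that cost incurred in the design or in the estimation?

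We answer both for strongly concave $M$ with $s>2$. Write the mean squared error as $(\phi_n/n)^{1-1/s}$, and let $s$ range over a compact interval. Call a design (1.2) *scheduled* if its spans and gains are fixed in advance, the gains being bounded as in §3. With normal errors, the smallest possible order of $\phi_n$ is as follows.

| | $s$ known before sampling | $s$ disclosed after sampling | $s$ never known |
|---|---|---|---|
| Scheduled designs | $1$ | $\log n$ | $\log^2n$ |
| All sequential designs | $1$ | $\log n$ | $\log n$ |

The rate in the first column is classical. The second column shows that one logarithm is lost in the design and cannot be recovered by any analysis. After a scheduled design, a second logarithm is lost in estimation. Our main result, the last entry, is that a sequential choice of spans removes this second loss. The same procedure attains the optimal tradeoff with any control budget $n^\beta$, $1/2<\beta\le1$. Under a mild further condition on the errors, it needs neither global concavity nor known constants.

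Several ingredients have earlier sources. Comparing estimates across bandwidths is the method of Lepski (1990), who found a logarithmic price of adaptation in estimation from given data. Our lower bound for scheduled designs uses his two-point argument; see also Brown and Low (1996). Extrapolating central differences to span zero is standard in numerical analysis (Ridders, 1982). Dippon and Renz (1997) reduced the Kiefer-Wolfowitz bias by weighting the iterates, and Frikha and Huang (2014) used extrapolation in stochastic approximation. Saving a logarithm by rechecking only suspect comparisons is an idea from noisy search (Feige et al., 1994).

Adaptation up to logarithmic factors is known in other sequential models. Examples are black-box optimization (Grill, Valko and Munos, 2015; Bartlett, Gabillon and Valko, 2019) and roots of unknown order (Yu, Banerjee and Ritov, 2025). Carpentier and Locatelli (2016) proved a logarithmic price for unknown difficulty in best-arm identification. We know of no earlier determination of the optimal adaptive order in the Kiefer-Wolfowitz problem.

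## §2. Kiefer-Wolfowitz Design Properties

This section gives the notation and assumptions, and describes the block of observations from which all our designs are built.

Let $\mathcal X=[-2,2]^p$ and $\Theta=[-1,1]^p$, and let $\Pi$ be the Euclidean projection on $\Theta$. A *design* selects at most $n$ points of $\mathcal X$, each as a measurable function of the earlier data and of independent randomization. We use $|\cdot|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm, and $\|Z\|_q=(E|Z|^q)^{1/q}$. With $\ell=\lceil s\rceil-1$, the Hölder norm on $\mathcal X$ is

$$\|M\|_{(s)}=\max\Big\{\max_{|\alpha|\le\ell}\sup_x|\partial^\alpha M(x)|,\ \max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha M(x)-\partial^\alpha M(y)|}{|x-y|^{s-\ell}}\Big\}.$$

**A1.** For some $s>2$ and $L<\infty$, $\|M\|_{(s)}\le L$.

**A2.** $\nabla^2M\le-\mu I$ on $\mathcal X$, and the maximizer $\theta$ lies in $[-1/2,1/2]^p$.

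**A3.** Given the past and $x_i=x$, the response $Y_i$ has a law depending only on $x$, with mean $M(x)$ and variance $v(x)\le\sigma^2$.

*Remarks:* Let $\mathcal F(s,L)$ be the class of models satisfying A1-A3. The positive numbers $\mu$ and $\sigma$ are treated as known, except in Theorem 3.2. In upper bounds, $C$ denotes a changing constant that depends only on $s,L,\mu,\sigma,p$ and, where it appears, $\beta$.

A *run* of span $c\le1$ and length $T$ consists of $T$ steps of (1.2) with

$$X_1=0,\qquad c_t=c,\qquad a_t=\frac4{\mu(t+3)}.$$

Its endpoint is $X_{T+1}$. A *sweep* of depth $j$ and size $m$ consists of runs $i=0,\ldots,j$. Run $i$ has span $2^{-i}$, length $T_i=\lceil8^{i-j}m\rceil$ and endpoint $\xi_i$. After the sweep, we interpolate the endpoints by a polynomial of degree at most $j$ in the squared span and evaluate it at zero. This gives the *output*

$$Z=\sum_{i=0}^jw_{ji}\xi_i,\qquad w_{ji}=\prod_{0\le l\le j,\ l\ne i}(1-4^{l-i})^{-1}. \tag{2.1}$$

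**Theorem 2.1**

Assume A1-A3, let $m\ge2(j+1)$, and put $A=30\sqrt p/\mu$. A sweep of depth $j$ and size $m$ uses at most $4pm$ observations. For a constant $C_1=C_1(s,L,\mu,p)$,

$$\|Z-\theta\|_2\le C_12^{-j(s-1)}+A(L+\sigma2^j)m^{-1/2}. \tag{2.2}$$

The expected control cost of the sweep is at most

$$C(4^{-j}m+4^j\log m). \tag{2.3}$$

*Remarks:* The weights (2.1) serve for all $s$ at once. If $s$ is known, one sweep with $m=\lfloor n/(4p)\rfloor$ and $2^j\asymp n^{1/(2s)}$ attains the order $n^{-(1-1/s)}$ using ordinary central differences. The remaining problem is the choice of depth.

## §3. Estimation with Unknown Smoothness

Our approach is to try every depth a few times, and then to replicate only where neighboring depths disagree. Fix $\beta\in(1/2,1]$. The choice $\beta=1$ places no restriction on the cost. Put

$$J=\lceil\tfrac14\log_2n\rceil,\qquad m=\Big\lfloor\frac n{28p(J+1)}\Big\rfloor,$$

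where $\log_2$ is the logarithm to base two. Let $j_0$ be the least $j\ge0$ with $4^{-j}m\le n^\beta$, and let $K=J-j_0\ge0$. For $0\le k\le K$, a sweep at *level* $k$ has size $m$ and depth $j_0+k$. Its tolerance is

$$r_k=2^{11}\cdot3A\sigma\,2^{j_0+k}m^{-1/2}. \tag{3.1}$$

At any moment, let $V_k$ be the coordinatewise median of the outputs obtained so far at level $k$. For $1\le k\le K$, say that *link $k$ is broken* if

$$|V_k-V_{k-1}|_\infty>2r_k.$$

The *pointer* $\hat k$ is the largest broken link, or zero if none is broken. The procedure is as follows.

1. Make five sweeps at each level.
2. Inspect the pointer. Stop if $\hat k=0$, if link $\hat k$ has already been repaired $\hat k$ times, or if $K$ repairs have been made in all.
3. Otherwise *repair* link $\hat k$ by making one more sweep at each of the levels $\hat k-1$ and $\hat k$. Return to step 2.

On stopping, report $\hat\theta=V_{\hat k}$. There are at most $7(K+1)$ sweeps, and hence at most $n$ observations when $n$ is large. Neither $s$ nor $L$ is used.

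**Theorem 3.1**

For every $s>2$ and $L$ there are $C$ and $n_0$ such that, for all $n\ge n_0$ and all models in $\mathcal F(s,L)$,

$$E|\hat\theta-\theta|^2\le C\Big\{n^{-\beta}+\Big(\frac{\log n}n\Big)^{1-1/s}\Big\},\qquad EC_n\le Cn^\beta. \tag{3.2}$$

*Remarks:* Under A1 and A2, $M(\theta)-M(x)$ lies between constant multiples of $|x-\theta|^2$. Thus (3.2) also bounds the optimization error at $\Pi\hat\theta$ and the cumulative regret. Unused observations may be taken at $\Pi\hat\theta$ without changing the order of the cost.

A small pilot experiment removes both global concavity and the knowledge of $\mu$ and $\sigma$. Consider the following variants of A2 and A3.

**A2′.** For some $\theta\in[-1/2,1/2]^p$, $M(\theta)-M(x)\ge\mu|x-\theta|^2/2$ on $\mathcal X$.

**A3′.** A3 holds, $v$ is Lipschitz with constant $L'$, and the fourth central moments of the responses are at most $L'$.

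**Theorem 3.2**

There are a design and an estimator, depending only on $n$, $p$ and $\beta$, that satisfy (3.2) for $n\ge n_0$ under A1, A2′ and A3′. Here $C$ and $n_0$ depend only on $s,L,L',\mu,\sigma,p,\beta$.

We turn to lower bounds. Fix $S=[s_1,s_2]$ with $2<s_1<s_2<\infty$, and fix $L>3p\mu$. Let $\mathcal N(s)$ be the subclass of $\mathcal F(s,L)$ with independent $N(0,\sigma^2)$ errors. Every $\mathcal N(s)$ contains the model

$$M_0(x)=-\tfrac34\mu|x|^2,$$

whose law and expectation are denoted by $P_0$ and $E_0$. Constants in the lower bounds depend only on $S,L,\mu,\sigma,p$.

**Theorem 3.3**

There are $c,C>0$ such that the following hold for every $n\ge2$ and every design.

(i) For each $\epsilon\in(0,1]$ there is a set $S_0\subset S$ of Lebesgue measure at most $C\epsilon$ such that, for all $s\in S\setminus S_0$,

$$\inf_{\hat\theta}\ \sup_{\mathcal N(s)}P\Big(|\hat\theta-\theta|^2\ge c\,\epsilon\Big(\frac{\log n}n\Big)^{1-1/s}\Big)\ge\frac38.$$

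(ii) For all $s\in S$,

$$\inf_{\hat\theta}\ \sup_{\mathcal N(s)}P\Big(|\hat\theta-\theta|^2\ge\frac c{1+E_0C_n}\Big)\ge\frac38.$$

*Remarks:* The infimum is taken after $s$ is fixed, so the estimator may use $s$. Only the design is common to all $s$. Together, (i) and (ii) show that a competitor with cost $O(n^\beta)$ can improve the risk in (3.2) by a factor tending to infinity only on subsets of $S$ whose measure tends to zero. Some exceptional set is necessary, since a design can be tuned to one value of $s$. Part (ii) is a familiar information inequality (compare Shamir, 2013) and is included to complete the tradeoff.

A design is *scheduled* if it consists of a nonrandom number of steps of (1.2), with nonrandom spans $c_t\in(0,1]$ and nonrandom gains $a_t\in[0,1/\mu]$. The center starts at a nonrandom point of $\Theta$ and may be reset to such points at nonrandom times. All these choices may depend on $n$. Any fixed list of sweeps is scheduled.

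**Theorem 3.4**

(i) There is a scheduled design, not depending on $s$ or $L$, after which an estimator that uses $s$ satisfies the conclusion of Theorem 3.1.

(ii) There are a scheduled design and an estimator, neither depending on $s$ or $L$, that satisfy the conclusion of Theorem 3.1 with $\log^2n$ in place of $\log n$.

(iii) There are $c>0$ and $n_0$ such that, for $n\ge n_0$, every scheduled design and every estimator satisfy

$$\sup_{s\in S}\Big(\frac n{\log^2n}\Big)^{1-1/s}\sup_{\mathcal N(s)}E|\hat\theta-\theta|^2\ge c.$$

*Remarks:* The two logarithms have a simple interpretation. To match an informed experimenter who has $m$ observations, one must spend about $m$ observations at each of about $\log n$ spans. A discrepancy found at a narrow span must then be confirmed with about $m\log n$ observations, because acting on a false alarm is very costly when $M$ is smooth. A scheduled design has to provide for confirmation at every span. A sequential design provides it only where it is needed.

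## §4. Design Properties

This section contains three lemmas. The first expands the target of a run in powers of its span, and the second bounds the error of a run. They yield Theorem 2.1. The third analyzes the replication rule of §3.

For $x\in\Theta$ and $0<c\le1$, let $G_c(x)$ be the vector with coordinates

$$\{M(x+ce_l)-M(x-ce_l)\}/(2c).$$

**Lemma 4.1**

Assume A1 and A2. There are $c_0=c_0(s,L,\mu,p)>0$ and a vector polynomial

$$\pi(u)=\theta+\sum_{l=1}^{\lceil s\rceil}b_lu^l,\qquad|b_l|\le C,$$

such that, for $0<c\le c_0$, we have $\pi(c^2)\in\Theta$,

$$|G_c(\pi(c^2))|\le Cc^{s-1}, \tag{4.1}$$

and

$$(x-y)'(G_c(x)-G_c(y))\le-\tfrac\mu2|x-y|^2,\qquad x,y\in\Theta. \tag{4.2}$$

*Proof:* Row $l$ of the Jacobian of $G_c$ at $x$ is the average of row $l$ of $\nabla^2M$ over the segment from $x-ce_l$ to $x+ce_l$. By A1, this Jacobian differs from $\nabla^2M(x)$ by at most $Cc^{\min(1,s-2)}$. With A2, this gives (4.2) for small $c$.

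Let $Q$ be the Taylor polynomial of $M$ at $\theta$ of degree $\lceil s\rceil-1$. Its vector of central difference quotients is a polynomial in $(x,c)$ that is even in $c$. Write it as $\Gamma(x,c^2)$. Then $\Gamma(\theta,0)=0$, and the derivative in $x$ at $(\theta,0)$ is $H=\nabla^2M(\theta)$, whose inverse has norm at most $1/\mu$.

The coefficient of $u^l$ in $\Gamma(\pi(u),u)$ is $Hb_l$ plus a polynomial in $b_1,\ldots,b_{l-1}$ with bounded coefficients. We can therefore choose bounded $b_1,\ldots,b_{\lceil s\rceil}$ successively so that

$$|\Gamma(\pi(u),u)|\le Cu^{\lceil s\rceil+1},\qquad0\le u\le1.$$

Also $|\pi(c^2)-\theta|\le Cc^2$, so $\pi(c^2)\in\Theta$ for small $c$. Taylor's theorem gives $|\nabla(M-Q)(x)|\le C|x-\theta|^{s-1}$. The segments defining $G_c(\pi(c^2))$ lie within distance $Cc$ of $\theta$. Hence

$$|G_c(\pi(c^2))-\Gamma(\pi(c^2),c^2)|\le Cc^{s-1},$$

and (4.1) follows. ♯

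**Lemma 4.2**

Assume A1-A3. A run of span $c\in(0,1]$ and length $T\ge1$ satisfies

$$\|X_{T+1}-\pi(c^2)\|_2\le Cc^{s-1}+\frac{5\sqrt p\,(L+\sigma/c)}{\mu\sqrt T}. \tag{4.3}$$

*Proof:* For $c>c_0$ the left side is bounded, and it suffices to enlarge $C$. Let $c\le c_0$, $y=\pi(c^2)$ and $g=|G_c(y)|$. By (4.2), for $x\in\Theta$,

$$(x-y)'G_c(x)\le-\tfrac\mu2|x-y|^2+g|x-y|\le-\tfrac\mu4|x-y|^2+g^2/\mu.$$

Given the past, $D_t$ has mean $G_c(X_t)$ and second moment at most $U=p(L^2+\sigma^2/c^2)$. Put $d_t=E|X_t-y|^2$. Projection does not increase the distance to $y$, so

$$d_{t+1}\le\Big(1-\frac2{t+3}\Big)d_t+\frac{8g^2}{\mu^2(t+3)}+\frac{16U}{\mu^2(t+3)^2}.$$

Multiply by $(t+2)(t+3)$ and sum over $1\le t\le T$. Since $L\ge\mu$, we have $d_1\le p\le U/\mu^2$. Thus

$$d_{T+1}\le\frac{4g^2}{\mu^2}+\frac{6d_1+16UT/\mu^2}{(T+2)(T+3)}\le\frac{4g^2}{\mu^2}+\frac{17U}{\mu^2T}.$$

Take square roots and use (4.1). ♯

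*Proof of Theorem 2.1:* The number of observations is at most $2p(8m/7+j+1)\le4pm$.

Put $d=j-i$. Since $\prod_{l\ge1}(1-4^{-l})\ge1-\sum_{l\ge1}4^{-l}=2/3$, formula (2.1) gives

$$|w_{ji}|\le\tfrac94\prod_{l=1}^d4^{-l}\le3\cdot2^{-d(d+1)}.$$

If $j\ge\lceil s\rceil$, interpolation reproduces $\pi$, so that $\sum_iw_{ji}\pi(4^{-i})=\theta$. For smaller $j$, the difference between these two quantities is bounded and can be absorbed in the first term of (2.2). By Lemma 4.2,

$$\Big\|\sum_iw_{ji}(\xi_i-\pi(4^{-i}))\Big\|_2\le3\sum_{d\ge0}2^{-d(d+1)}\Big\{C2^{(d-j)(s-1)}+\frac{5\sqrt p\,(L+\sigma2^j)8^{d/2}}{\mu\sqrt m}\Big\}.$$

The series $\sum_d2^{-d(d+1)+d(s-1)}$ converges for every $s$, and $\sum_d2^{-d(d+1)}8^{d/2}<2$. This proves (2.2).

One step with span $c$ costs $2p(|X_t-\theta|^2+c^2)$. By (4.3) and $|\pi(c^2)-\theta|\le Cc^2$, its expected cost is at most $C(c^2+c^{-2}t^{-1})$. Run $i$ therefore has expected cost at most

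$$C(4^{-j}2^{i-j}m+4^i\log m).$$

Summing over $i$ gives (2.3). ♯

The next lemma assumes nothing about the accuracy of the levels below an unknown index $k_*$.

**Lemma 4.3**

Let $r_k=2^kr_0>0$. Let $Z_{k,t}$, $0\le k\le K$, $t\ge1$, be independent random vectors, where $Z_{k,t}$ is the $t$-th output at level $k$. Suppose that, for some $0\le k_*\le K$,

$$\|Z_{k,t}-\theta\|_2\le2^{-11}r_k\qquad\text{for all }k\ge k_*\text{ and all }t. \tag{4.4}$$

Then the procedure of §3 satisfies $E|\hat\theta-\theta|_\infty^2\le C_0r_{k_*}^2$, where $C_0$ is an absolute constant. The same bound holds for $V_{\hat k}$ if one takes exactly $k+5$ outputs at each level $k$ and makes no repairs.

*Proof:* Let $V_k(t)$ be the coordinatewise median of the first $t$ outputs at level $k$. Fix $k\ge k_*$ and $x\ge1$. If $|V_k(t)-\theta|_\infty>xr_k$, then at least $t/2$ of these outputs are farther than $xr_k$ from $\theta$. Chebyshev's inequality and a union bound over subsets give

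$$P(|V_k(t)-\theta|_\infty>xr_k)\le2^t(2^{-22}x^{-2})^{t/2}=(2^{-10}/x)^t. \tag{4.5}$$

For $k\ge k_*$ and $t\ge5$, call $(k,t)$ *bad* if $|V_k(t)-\theta|_\infty>r_k$. Let $B_k$ be the number of bad pairs at level $k$. The $B_k$ are defined from the whole array, regardless of which outputs the procedure uses, and they are independent. If $B_k\ge b\ge1$, then $(k,t)$ is bad for some $t\ge b+4$. Hence

$$P(B_k\ge b)\le2^{-10b-39},\qquad E\,2^{9B_k}\le2. \tag{4.6}$$

Call an index $u$ with $k_*<u\le K$ a *barrier* if

$$B_{u-1}=B_u=0\quad\text{and}\quad B_{k-1}+B_k\le k\ \text{ for all }u<k\le K.$$

We claim that if $u$ is a barrier and $\sum_{k\ge k_*}B_k\le K$, then

$$|\hat\theta-\theta|_\infty\le5r_u. \tag{4.7}$$

Link $u$ is never broken, because its two medians always lie within $r_{u-1}$ and $r_u$ of $\theta$. Once the pointer is below $u$, it stays below $u$. Indeed, a repair then changes only levels below $u$, which leaves all links above $u$ unbroken.

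Suppose that the final pointer $k$ exceeds $u$. Then the pointer exceeded $u$ at every inspection. At each inspection, one of the two current medians of the indicated link corresponds to a bad pair. A repair increases the sample count at both levels, so the bad pairs assigned in this way to different inspections are distinct.

If the procedure stopped because $K$ repairs had been made, there were $K+1$ inspections, contradicting $\sum B_k\le K$. If it stopped because link $k$ had been repaired $k$ times, there were $k+1$ inspections at that link, contradicting $B_{k-1}+B_k\le k$. Thus the final pointer is below $u$. The links $\hat k+1,\ldots,u$ are unbroken, and

$$|V_{\hat k}-\theta|_\infty\le r_u+\sum_{k\le u}2r_k\le5r_u.$$

This proves (4.7).

Let $q_0=\lfloor(K-k_*)/4\rfloor$. For $1\le q\le q_0$, let $\mathcal E_q$ be the event that $\sum B_k\le K$ and some barrier is at most $k_*+4q$. Let $\mathcal E_0$ be empty. If $q\ge1$ and $\mathcal E_q$ fails, then one of the following occurs. The probability bounds follow from (4.6), independence and Markov's inequality.

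- $\sum B_k\ge K+1$. This has probability at most $2^{-8(K+1)}\le2^{-32q}$.
- $B_{k-1}+B_k\ge k+1$ for some $k>k_*+2q$. This has probability at most $\sum_{k>2q}4\cdot2^{-9(k+1)}\le2^{-18q}$.
- $B_{u-1}+B_u>0$ for each of $u=k_*+2q+2i$, $i=1,\ldots,q$. These pairs of levels are disjoint, so this has probability at most $2^{-48q}$.

Consequently, for $0\le q\le q_0$,

$$P(\mathcal E_q^c)\le3\cdot2^{-18q},\qquad|\hat\theta-\theta|_\infty\le5\cdot2^{4q}r_{k_*}\ \text{ on }\mathcal E_q. \tag{4.8}$$

It remains to control the error off $\mathcal E_{q_0}$. Put $W=\sup_{t\ge5}|V_K(t)-\theta|_\infty/r_K$. By (4.5), $P(W>x)\le x^{-5}$ for $x\ge1$, so $\|W\|_4$ is bounded by an absolute constant. All links above the final pointer are unbroken, and therefore $|\hat\theta-\theta|_\infty\le(4+W)r_K$ always. Also $r_K\le2^{4q_0+3}r_{k_*}$. The events $\mathcal E_q$ increase with $q$, so (4.8) and the Cauchy-Schwarz inequality give

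$$\frac{E|\hat\theta-\theta|_\infty^2}{r_{k_*}^2}\le75\sum_{q\ge1}2^{8q-18(q-1)}+\sqrt3\,\|4+W\|_4^2\,2^{8q_0+6-9q_0}\le C_0.$$

For the version without repairs, let $\mathcal E_q$, $1\le q\le q_0$, be the event that $|V_k(k+5)-\theta|_\infty\le r_k$ for all $k\ge u=k_*+4q$. On this event $\hat k\le u$ and (4.7) holds. By (4.5), its complement has probability at most $\sum_{k\ge4q}2^{-10(k+5)}$. Thus (4.8) holds again, and the last paragraph applies unchanged. ♯

## §5. Proof of Section 3 Results

We prove the upper bounds first.

*Proof of Theorem 3.1:* Every run starts at the origin. By A3, we may therefore generate an infinite independent supply of sweeps at each level in advance, and reveal them as the procedure calls for them.

Let $j_*$ be the least $j\ge j_0$ such that

$$\sigma2^j\ge L\quad\text{and}\quad C_12^{-js}\le A\sigma m^{-1/2}.$$

Then $2^{j_*}\le\max(2^{j_0},Cm^{1/(2s)})$. Since $s>2$, we have $j_*\le J$ for large $n$. For $j\ge j_*$, the right side of (2.2) is at most $3A\sigma2^jm^{-1/2}$. By (3.1), condition (4.4) holds with $k_*=j_*-j_0$. Lemma 4.3 gives

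$$E|\hat\theta-\theta|^2\le C\,4^{j_*}/m\le C\{n^{-\beta}+m^{-(1-1/s)}\}. \tag{5.1}$$

For the last inequality, note that $4^{j_0}/m<4n^{-\beta}$ if $j_0\ge1$, while $4^{j_0}/m=1/m$ if $j_0=0$. Since $m\asymp n/\log n$, the risk bound follows.

Level $k$ is sampled only in step 1 and in repairs of links $k$ and $k+1$. It therefore receives at most $2k+6$ sweeps. Charging for all of these, whether used or not, we obtain from (2.3)

$$EC_n\le C\sum_{k=0}^K(2k+6)\big(4^{-k}n^\beta+4^{j_0+k}\log n\big)\le C(n^\beta+n^{1/2}\log^2n). \tag{5.2}$$

This is $O(n^\beta)$ because $\beta>1/2$. ♯

*Proof of Theorem 3.2:* All statements in this proof hold for large $n$, uniformly over the class.

Let $d=1/\lceil\log n\rceil$ and $g=\lceil n^{1/5}\rceil$. At each point of the grid $\mathcal X\cap d\mathbb Z^p$, take $g$ groups of $g$ observations. This uses at most $n^{1/2}$ observations. Let $\tilde M(x)$ and $\tilde v(x)$ be the medians of the group means and of the unbiased group variances.

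By A3′ and Chebyshev's inequality, each group statistic misses its mean by more than $d^3$ with probability at most $C/(gd^6)\le1/16$. As in (4.5), its median does so with probability at most $2^{-g}$. Hence, on an event $\mathcal G$ of probability at least $1-1/n$, both estimates are within $d^3$ of their targets at every grid point.

Let $\tilde\theta$ maximize $\tilde M$ on the grid. Let $\tilde H$ be the symmetric matrix of central second difference quotients of $\tilde M$ at the interior grid points. On $\mathcal G$, A1 and A2′ give

$$|\tilde\theta-\theta|\le Cd^{1/2},\qquad\max|\tilde H-\nabla^2M|\le Cd^{\min(1,s-2)}. \tag{5.3}$$

If $|\tilde\theta|_\infty>1$, or if the least eigenvalue $\tilde\lambda$ of $-\tilde H(\tilde\theta)$ is not positive, stop and report zero. Otherwise define:

- $\tilde\mu$, the largest integer power of two not exceeding $\tilde\lambda/4$;
- $\rho$, the largest of $1/4,1/8,\ldots$ such that $-\tilde H\ge2\tilde\mu I$ at all grid points $x$ with $|x-\tilde\theta|_\infty\le3\rho$;
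- $\tilde\sigma^2$, the least integer power of two exceeding $1+\max\tilde v$.

Assumption A2′ implies $-\nabla^2M(\theta)\ge\mu I$. Thus on $\mathcal G$ there is no early stop, and $\mu/2\le\tilde\lambda\le2L$. By (5.3) and the Hölder continuity of $\nabla^2M$, the radius $\rho$ is bounded below by a positive constant. For the same reasons, $-\nabla^2M\ge\tilde\mu I$ throughout $\tilde\theta+\rho\mathcal X$, and $|\theta-\tilde\theta|_\infty\le\rho/2$. The Lipschitz condition gives $\sup v\le\tilde\sigma^2\le C$.

On $\mathcal G$, therefore, the rescaled model $y\mapsto M(\tilde\theta+\rho y)$ satisfies A1-A3 with the known constants $\rho^2\tilde\mu$ and $\tilde\sigma$. These constants range over a finite set determined by the class. Apply the procedure of Theorem 3.1 to this model with $\lfloor n/2\rfloor$ new observations, transform the estimate back, and project it on $\Theta$.

Conditionally on the pilot data, (3.2) holds on $\mathcal G$ for this second stage. The pilot costs $O(n^{1/2})$. The event $\mathcal G^c$ adds $O(1/n)$ to the risk and $O(1)$ to the expected cost. ♯

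The lower bounds require some preparation. Let $\mathcal K$ denote Kullback-Leibler divergence. If $P$ and $\bar P$ are the laws of the data under two normal models $M$ and $\bar M$ with the same design, the chain rule gives

$$\mathcal K(P,\bar P)=\frac1{2\sigma^2}E_P\sum_i\{M(x_i)-\bar M(x_i)\}^2. \tag{5.4}$$

Suppose that this divergence is at most $1/8$ and that the two maximizers are a distance $\Delta$ apart. By Pinsker's inequality, the total variation distance is at most $1/4$. Hence every estimator errs by at least $\Delta/2$, with probability at least $3/8$, under one of the two models. We call this the *two-point bound*.

Fix an infinitely differentiable $\chi:R^p\to[0,1]$ that equals one for $|x|\le1/2$ and zero for $|x|\ge1$. Put $\psi(x)=(e_1'x)\chi(x)$. For $N\ge2$, $s\in S$ and $\kappa>0$, define

$$h_s=N^{-1/(2s)},\qquad M_s(x)=M_0(x)+\kappa N^{-1/2}\psi(x/h_s).$$

Let $P_s$ be the corresponding law with normal errors.

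**Lemma 5.1**

For a sufficiently small constant $\kappa$, the model $M_s$ belongs to $\mathcal N(s)$ for all $s\in S$ and $N\ge2$. Its maximizer is $\Delta_se_1$, where

$$\Delta_s=\frac{2\kappa}{3\mu}N^{-(1-1/s)/2}. \tag{5.5}$$

Moreover, for every design,

$$\int_S\mathcal K(P_0,P_s)\,ds\le\frac{Cn}{N\log N}. \tag{5.6}$$

*Proof:* The perturbation is $\kappa h_s^s\psi(x/h_s)$ with $h_s\le1$. By scaling, its Hölder norm and the norm of its Hessian are at most $C\kappa$, uniformly in $s\in S$. Since $\|M_0\|_{(s)}=3p\mu<L$ and $\nabla^2M_0=-\frac32\mu I$, the smoothness and concavity conditions hold for small $\kappa$.

For $|x|\le h_s/2$, the gradient of $M_s$ is $-\frac32\mu x+\kappa h_s^{s-1}e_1$. It vanishes at $\Delta_se_1$, which lies in that ball if $\kappa\le3\mu/4$. This proves the first two assertions.

Next, $\psi^2(y)\le|y|^2\,1\{|y|\le1\}$ and $d\log h_s/ds=\log N/(2s^2)$. For every $x\ne0$, therefore,

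$$\int_S\psi^2(x/h_s)\,ds\le\frac{2s_2^2}{\log N}\int_{|x|}^\infty\frac{|x|^2}{h^3}\,dh=\frac{s_2^2}{\log N}.$$

At $x=0$ the left side is zero. Integrate (5.4) over $s$. The expectation is taken under $P_0$ for every $s$, so Fubini's theorem gives (5.6). ♯

*Proof of Theorem 3.3:* For (i), take $N=n/(\epsilon\log n)$. Then $N\ge2$ and $\log N\ge\frac12\log n$, so the integral in (5.6) is at most $C\epsilon$. The set

$$S_0=\{s\in S:\mathcal K(P_0,P_s)>1/8\}$$

thus has measure at most $8C\epsilon$. For other $s$, apply the two-point bound to $M_0$ and $M_s$, using (5.5) and $\epsilon^{1-1/s}\ge\epsilon$.

For (ii), compare $M_0$ with $M_0(x)+b\,e_1'x$, where $b=\kappa'(1+E_0C_n)^{-1/2}$. For a small constant $\kappa'$, the second model belongs to every $\mathcal N(s)$ and has maximizer $2be_1/(3\mu)$. By (5.4), the divergence is at most $b^2E_0C_n/(2\sigma^2)\le1/8$. The two-point bound completes the proof. ♯

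*Proof of Theorem 3.4:* For (i), take $m=\lfloor n/\{4p(J+1)\}\rfloor$, define $j_0$ from this $m$, and make one sweep at each depth $j_0,\ldots,J$. When $s$ is disclosed, report the output at depth $\max(j_0,\lceil(\log_2m)/(2s)\rceil)$. Theorem 2.1 gives the final bounds in (5.1) and (5.2).

For (ii), take $m=\lfloor n/\{4p(J+1)(J+5)\}\rfloor$, and define $j_0$, $K$ and $r_k$ from this $m$. Make $k+5$ sweeps at level $k$ and report $V_{\hat k}$. The second assertion of Lemma 4.3 gives (5.1), now with $m\asymp n/\log^2n$. The bound (5.2) still applies.

For (iii), we need the divergence in the direction opposite to (5.6). Run the scheduled design under $M_0$ and under $M_s$ with the same errors. Let $\delta_t$ be the distance between the two centers. The vector of central difference quotients of $M_0$ is exactly $-\frac32\mu x$. That of $M_s-M_0$ has norm at most $Ch_s^{s-1}$, whatever the span. Since $0\le a_t\le1/\mu$,

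$$\delta_{t+1}\le|1-\tfrac32\mu a_t|\,\delta_t+Ca_th_s^{s-1}\le(1-\tfrac12\mu a_t)\delta_t+Ca_th_s^{s-1}.$$

The distance is zero at the start and after each reset. By induction, $\delta_t\le(2C/\mu)h_s^{s-1}$ for all $t$.

The spans are the same in the two experiments, so corresponding design points $x_i^s$ and $x_i^0$ satisfy the same bound. As $\psi$ is Lipschitz,

$$\psi^2(x_i^s/h_s)\le2\psi^2(x_i^0/h_s)+Ch_s^{2(s-2)}.$$

It follows from (5.4) that

$$\mathcal K(P_s,P_0)\le2\mathcal K(P_0,P_s)+C\frac nN\,N^{-(1-2/s_1)}. \tag{5.7}$$

Take $N=n/(\epsilon\log^2n)$, where the constant $\epsilon\in(0,1]$ will be chosen below. The last term of (5.7) tends to zero. Let $\bar s=(s_1+s_2)/2$. By (5.6), for large $n$ there is an $s\in[s_1,\bar s]$ such that

$$\mathcal K(P_s,P_0)\le C_2\epsilon\log n+1, \tag{5.8}$$

with $C_2$ independent of $\epsilon$ and of the design.

Since $M_0\in\mathcal N(s_2)$, there is nothing to prove unless

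$$E_0|\hat\theta|^2\le(\log^2n/n)^{1-1/s_2}.$$

Assume this. Let $F=\{|\hat\theta|\ge\Delta_s/2\}$ and $\gamma=\frac12(1/\bar s-1/s_2)>0$. By Markov's inequality and (5.5), for large $n$,

$$P_0(F)\le C\epsilon^{-1}(\log^2n/n)^{2\gamma}\le n^{-\gamma}.$$

The data-processing inequality for the event $F$ gives

$$\mathcal K(P_s,P_0)\ge P_s(F)\,\gamma\log n-\log2.$$

Choose $\epsilon=\min(1,\gamma/(4C_2))$. Then (5.8) implies $P_s(F)\le1/2$ for large $n$. On $F^c$ the estimator is at least $\Delta_s/2$ from the maximizer of $M_s$. Its risk under $M_s$ is therefore at least

$$\Delta_s^2/8\ge c(\log^2n/n)^{1-1/s}.$$

This proves (iii). ♯

## §6. Concluding Remarks

The separation of design from estimation proposed by Frees and Ruppert (1986) is useful for a maximum as well as for a root. Theorem 2.1 shows that all the bias reduction can be left to the analysis of ordinary Kiefer-Wolfowitz runs. Theorems 3.3 and 3.4 mark the limits of the separation. No analysis can make up for spans that were never tried, and if the comparison of spans is postponed until the end, the effective sample size falls by a further factor of $\log n$. Feeding that comparison back into the design removes this factor. Disclosure of $s$ after the experiment then gives no improvement in order, outside the small exceptional sets of Theorem 3.3.

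Our results concern orders of magnitude in a fixed dimension. The constants in (3.1) were chosen to shorten the proof and are far too conservative for practical use. We have not treated the endpoints $s=2$ and $\beta=1/2$, nor the best dependence on $p$. Theorem 3.4(iii) is proved for the scheduled recursions defined in §3, whereas Theorem 3.3 covers all designs.

Lemma 4.3 uses only a sequence of experiments with geometrically increasing noise, which are reliable beyond an unknown level. Estimation of the slope and higher derivatives at a root, also raised by Frees and Ruppert, has a similar structure and is a natural further application. It would also be useful to know the optimal order when the choice of spans may be revised only a fixed number of times.
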